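\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\Ea{\mathcal{E}_{\rm ave}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{On the Universality of Average Control Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average control energy is known not to be a supermodular function of the set of actuated variables. We show that, once two variables have been actuated, it can equal any positive, strictly decreasing function of $m$ further variables, even for an undirected consensus network. One variable does not suffice for symmetric systems. We also determine exactly which instances of the supermodular inequality hold for all stable systems, and which hold for all stable symmetric systems.
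\end{abstract}

\section{Introduction}

This paper asks which set functions can arise as the objective of an actuator selection problem. Choosing a set $S$ of variables of $\dot x=Ax$ to receive inputs produces the system
\[
\dot x_i=\sum_j a_{ij}x_j+u_i \quad (i\in S),\qquad\qquad
\dot x_i=\sum_j a_{ij}x_j \quad (i\notin S).
\]
A standard measure of the quality of $S$ is the \emph{average control energy}: the least energy needed to reach a unit vector from the origin, averaged over all unit vectors. Guarantees for greedy selection rest on inequalities among the values of the objective. The best known of these is supermodularity, or diminishing returns.

Supermodularity of average control energy was asserted in \cite{scl,trpj} and disproved by Olshevsky \cite{ols}; see also the correction \cite{corr}. Specifically, \cite{ols} constructs a stable symmetric $6\times6$ matrix for which one supermodular inequality fails, and remarks that a $5\times5$ example is possible. In the numerical examples given there, the two marginal gains differ by less than two percent.

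Later work has looked for weaker substitutes. Summers and Kamgarpour \cite{sk} assume that some actuators are already in place and bound the submodularity ratio in terms of the eigenvalues of the Gramians. They found no violation of supermodularity in their random samples. Guo et al.\ \cite{guo} use such a ratio under structural controllability constraints, and ask for network structures on which diminishing returns hold. For the static problem of $A$-optimal design, Mussmann \cite{mus} shows that the worst-case ratio of the greedy algorithm grows linearly with a leverage score. All of these bounds depend on the instance, and they leave open whether any general property survives. Consensus networks are a natural place to look for one, since related inverse-trace objectives are supermodular for symmetric $M$-matrices \cite{fg,mp}.

Our main result is that no property other than monotonicity survives in the setting of \cite{sk}. \emph{Every} positive, strictly decreasing function on the subsets of $m$ candidate variables is \emph{exactly} the average control energy of a stable undirected consensus network in which two other variables are already actuated. Up to a constant factor, the same holds on every finite horizon. The statement is in the spirit of the theorems of Cover and Van Campenhout \cite{cvc,vc} on the classification errors of subsets of measurements. The difficulty here is that the contributions of the actuators cannot be designed separately, since each is a single-input Gramian of the same matrix $A$.

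This coupling has real consequences. We prove that, for symmetric systems on the infinite horizon, the supermodular inequality always holds for two sets with only one element in common. Thus the number two above is optimal. We go on to find all pairs of sets for which the inequality always holds, and show that it can fail by an arbitrary factor for every other pair. In particular, the smallest counterexample with direct actuation has dimension five among symmetric systems and dimension four in general.

Section \ref{sec:def} collects the definitions. Section \ref{sec:main} states and proves the two theorems, and Section \ref{sec:concl} lists some remaining questions.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $\subset$ allows equality. A prime denotes transposition, $e_i$ is a standard basis vector, $\one$ is the all-ones vector, and $\one_S=\sum_{i\in S}e_i$. The orthogonal projection onto the coordinates in $S$ is $P_S$, and $B(S)$ consists of the columns of $B$ indexed by $S$. A matrix is \emph{strictly stable} if its spectrum lies in the open left half-plane. The norm of a function of time is its $L^2$ norm, and $\hat u$ is the Laplace transform of $u$.

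\section{Basic definitions}\label{sec:def}

\subsection{Average control energy}

For the $n$-dimensional system $\dot x=Ax+B(S)u$ and a horizon $T\in(0,\infty]$, put
\[
W(S)=\int_0^T e^{At}B(S)B(S)'e^{A't}\,dt,\qquad
\Ea(A,B,T,S)=\frac1n\tr W(S)^{-1}.
\]
We require $A$ to be strictly stable when $T=\infty$, and the energy is $+\infty$ when $W(S)$ is singular. We write $\Ea(S)$ if the other arguments are clear. Direct actuation of variables is the case $B=I$. Rescaling time gives
\begin{equation}\label{scale}
\Ea(cA,B,\infty,S)=c\,\Ea(A,B,\infty,S)\qquad(c>0).
\end{equation}

A \emph{consensus matrix with leak $a\ge0$} is a symmetric matrix $A$ with positive off-diagonal entries and $A\one=-a\one$. Its dynamics are
\[
\dot x_i=\sum_{j\ne i}a_{ij}(x_j-x_i)-ax_i,
\]
and it is strictly stable when $a>0$.

\subsection{Set functions}

A set function $f$ is \emph{strictly decreasing} if $f(S)>f(U)$ whenever $S\subsetneq U$. When $B=I$, the function $\Ea$ is strictly decreasing wherever it is finite, because $W(U)-W(S)$ is nonzero and positive semidefinite. A set function is \emph{supermodular} if
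\begin{equation}\label{smod}
f(S)+f(U)\le f(S\cap U)+f(S\cup U)
\end{equation}
for all $S,U$. The inequality is regarded as true if its right-hand side is infinite. It is trivial unless $S$ and $U$ are \emph{incomparable}, meaning that neither contains the other.

\subsection{Modes of a symmetric system}

A \emph{mode} is a pair $(\lambda,\beta)$, consisting of a rate $\lambda\ge0$ (positive if $T=\infty$) and a real vector $\beta$ indexed by the actuators. A list of modes describes the diagonal system $\dot y_j=-\lambda_jy_j+\beta_j'u$. Its Gramian $W(S)$ is the Gram matrix in $L^2[0,T]$ of the functions
\[
g_j(t)=e^{-\lambda_jt}P_S\beta_j .
\]
It is invertible if the rates are distinct and every $P_S\beta_j$ is nonzero. When $|S|=1$, these conditions are also necessary. If $W(S)$ is invertible, the \emph{modal energies} are
\begin{equation}\label{modal}
F_j(S)=[W(S)^{-1}]_{jj}
=\min\big\{\|u\|^2:\ u=P_Su,\ \langle u,g_j\rangle=1,\ \langle u,g_k\rangle=0\text{ for }k\ne j\big\}.
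\end{equation}
They are nonincreasing in $S$. Multiplying $\beta_j$ by $d\neq0$ divides $F_j$ by $d^2$ and does not change the other modal energies.

If $A$ is symmetric, with orthonormal eigenvectors $v_j$ and eigenvalues $-\lambda_j$, then the modes of $(A,B)$ are $(\lambda_j,B'v_j)$, and
\begin{equation}\label{sum}
n\,\Ea(S)=\sum_jF_j(S).
\end{equation}

When $T=\infty$ and $u=P_Su$, we have $\langle u,g_j\rangle=\beta_j'\hat u(\lambda_j)$. Let $H^2$ be the space of Laplace transforms of real functions in $L^2[0,\infty)$, with the norm inherited from $L^2$. For $\lambda>0$ put
\[
b_\lambda(s)=\frac{s-\lambda}{s+\lambda}.
\]
We use the classical fact that multiplication by $b_\lambda$ is an isometry from $H^2$ onto the subspace of functions vanishing at $\lambda$. Since $\|e^{-\mu t}\|^2=1/(2\mu)$, it implies that for a finite set $\Lambda\subset(0,\infty)$ and a positive $\mu\notin\Lambda$,
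\begin{equation}\label{scalar}
J(\mu,\Lambda):=\min\big\{\|\varphi\|^2:\ \hat\varphi(\mu)=1,\ \hat\varphi=0\text{ on }\Lambda\big\}
=2\mu\prod_{\lambda\in\Lambda}b_\lambda(\mu)^{-2}.
\end{equation}

\section{Average Control Energy May Be Any Decreasing Function}\label{sec:main}

\subsection{Universality of average control energy for consensus networks}

In this subsection the variables are numbered $0,\dots,n-1$. We let $\cS$ be the family of nonempty subsets of $[m]$, and put $N=|\cS|=2^m-1$.

\begin{theorem}\label{main}
Let $m\ge1$ and let $f:\cS\to(0,\infty)$ be strictly decreasing. Fix $T\in(0,\infty]$ and $a\ge0$, with $a>0$ if $T=\infty$. For every sufficiently large $c$ there is a consensus matrix $A$ with leak $a$, of dimension $n\le2m4^m$, such that
\[
\Ea(A,I,T,\{0\}\cup S)=c\,f(S)\qquad\text{for all }S\in\cS .
\]
\end{theorem}

On the infinite horizon, Eq.~(\ref{scale}) removes the constant $c$. We obtain the following characterization, which contains the failure of supermodularity proved in \cite{ols} as one special case.

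\begin{corollary}\label{cor}
For $f:2^{[m]}\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $f$ is strictly decreasing.
\item There are a strictly stable matrix $A$ and a set of variables $S_0$, disjoint from $[m]$, such that $\Ea(A,I,\infty,S_0\cup S)=f(S)$ for all $S\subset[m]$.
\item Statement 2) holds with $A$ a consensus matrix and $|S_0|=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the implication from 1) to 3) needs an argument. On the nonempty subsets of $[m+1]$ define $\tilde f(S\cup\{m+1\})=f(S)$ for $S\subset[m]$, and $\tilde f(S)=2f(S)$ for $S\in\cS$. This function is strictly decreasing. Apply Theorem \ref{main} to it with $T=\infty$, divide $A$ by $c$, and take $S_0=\{0,m+1\}$.
\end{proof}

We prove Theorem \ref{main} with the help of two lemmas, and explain the idea behind the construction afterwards. In both lemmas $T=\infty$ and the actuators are $0,\dots,m$.

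Suppose we are given finitely many rates $\mu_l$ and finitely many \emph{gates} $(\lambda_\gamma,U_\gamma)$, where $U_\gamma\in\cS$ and all the numbers $\mu_l,\lambda_\gamma$ are positive and distinct. For $\epsilon>0$, form the following list of modes.
\begin{itemize}
\item For each $l$, a \emph{probe} $(\mu_l,e_0)$.
\item For each gate, a \emph{head} $(\lambda_\gamma,\ \epsilon e_0+\one_{U_\gamma})$.
\item For each gate with $|U_\gamma|\ge2$, the \emph{tails} $(\lambda_\gamma+k\epsilon^2,\ z_{\gamma,k})$ for $k=1,\dots,m-1$. Here the $z_{\gamma,k}$ form a fixed basis of
\[
Z_\gamma=\{z:\ z_0=0,\ \one_{U_\gamma}'z=0\},
\]
chosen so that the entries $1,\dots,m$ of every basis vector are nonzero.
\end{itemize}
Such a basis exists because, when $|U_\gamma|\ge2$, none of the coordinates $1,\dots,m$ vanishes identically on $Z_\gamma$. For small $\epsilon$ the rates in the list are distinct, and for $S\in\cS$ no vector in the list is annihilated by $P_{\{0\}\cup S}$. So the modal energies at $\{0\}\cup S$ are defined. Given $S$, call a gate \emph{open} if $U_\gamma\subset S$, and \emph{closed} otherwise.

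\begin{lemma}\label{gate}
For every $S\in\cS$, the modal energy of the $l$'th probe satisfies
\[
\lim_{\epsilon\to0}F_l(\{0\}\cup S)=c_l\prod_{\gamma:\,U_\gamma\subset S}b_{\lambda_\gamma}(\mu_l)^2,
\]
where $c_l>0$ does not depend on $S$.
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of the $\mu_k$ with $k\ne l$ and the $\lambda_\gamma$ of the closed gates. By Eq.~(\ref{scalar}), it suffices to show that the limit is $J=J(\mu_l,\Lambda)$.

For the upper bound, let $\varphi$ attain $J$. For each open gate $\gamma$, let $\psi_\gamma$ be the scalar function of least norm such that $\hat\psi_\gamma(\lambda_\gamma)=1$ and $\hat\psi_\gamma$ vanishes at the rates of the heads and tails of all the \emph{other} gates. These rates stay away from $\lambda_\gamma$, so $\|\psi_\gamma\|$ remains bounded as $\epsilon\to0$ by Eq.~(\ref{scalar}). The input
\[
u=\varphi\,e_0-\epsilon\sum_{\gamma\text{ open}}\frac{\hat\varphi(\lambda_\gamma)}{|U_\gamma|}\,\psi_\gamma\one_{U_\gamma}
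\]
uses only the actuators in $\{0\}\cup S$. We check that it is feasible in Eq.~(\ref{modal}).
\begin{itemize}
\item The probes see only $\varphi$, so their constraints hold.
\item At the head of a closed gate, every term vanishes.
\item At the head of an open gate we obtain $\epsilon\hat\varphi(\lambda_\gamma)-\epsilon\hat\varphi(\lambda_\gamma)=0$.
\item At a tail of a gate $\gamma$, the terms of the other gates vanish, and $z_{\gamma,k}$ is orthogonal to both $e_0$ and $\one_{U_\gamma}$.
\end{itemize}
Hence $F_l(\{0\}\cup S)\le J+O(\epsilon^2)$.

For the lower bound, let $u$ now be the minimizer in Eq.~(\ref{modal}). We have just seen that its norm is bounded. Fix a closed gate $\gamma$ and an index $i\in U_\gamma\setminus S$. The vector $\one_{U_\gamma}-|U_\gamma|e_i$ lies in $Z_\gamma$, so it equals $\sum_k\alpha_kz_{\gamma,k}$ with coefficients independent of $\epsilon$. (If $|U_\gamma|=1$, this vector is zero and the sum is empty.) Since $u_i=0$, the constraints at the head and the tails give
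\[
-\epsilon\,\hat u_0(\lambda_\gamma)=\one_{U_\gamma}'\hat u(\lambda_\gamma)
=\sum_k\alpha_kz_{\gamma,k}'\big(\hat u(\lambda_\gamma)-\hat u(\lambda_\gamma+k\epsilon^2)\big).
\]
The right-hand side is $O(\epsilon^2)$ by the Cauchy--Schwarz inequality. Thus $\hat u_0(\lambda_\gamma)=O(\epsilon)$ for every closed gate.

For each closed gate, fix a function $\varphi_\gamma$ whose transform is one at $\lambda_\gamma$ and zero on the rest of $\Lambda\cup\{\mu_l\}$. Then $u_0-\sum_{\gamma\text{ closed}}\hat u_0(\lambda_\gamma)\varphi_\gamma$ is feasible in Eq.~(\ref{scalar}). Therefore $\|u\|\ge\|u_0\|\ge\sqrt J-O(\epsilon)$.
\end{proof}

We say that a finite list of vectors in $\R^{\cS}$ \emph{surrounds} $f$ if it spans $\R^{\cS}$ and $f$ is a linear combination of its members with all coefficients strictly positive. This property is preserved by positive rescaling of the members, by sufficiently small perturbations, and by adding new members. For the last two claims, pick a basis from the list, give any new members small positive coefficients, and solve for the coefficients of the basis while keeping the others fixed.

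\begin{lemma}\label{surround}
Let $f$ be as in Theorem \ref{main}. There is a list of $r\le2N(1+mN)$ modes $(\lambda_j,\beta_j)$, with distinct positive rates and with $P_{\{0\}\cup S}\beta_j\ne0$ for all $j$ and all $S\in\cS$, such that the functions $S\mapsto F_j(\{0\}\cup S)$ surround $f$.
\end{lemma}

\begin{proof}
Call $\cD\subset\cS$ a \emph{down-set} if it contains all nonempty subsets of its members. For $U\in\cS$, let $\chi_U$ be the indicator of the down-set $\{S\in\cS:S\subset U\}$. These $N$ functions form a basis of $\R^{\cS}$, since their matrix is unitriangular when the sets are ordered by size. For small $\theta>0$, the function $g=f-\theta\sum_U\chi_U$ is positive and strictly decreasing. If $t_1<t_2<\cdots$ are its values and $t_0=0$, then
\[
g=\sum_i(t_i-t_{i-1})\,1_{\{g\ge t_i\}},
\]
and each $\{g\ge t_i\}$ is a down-set. So $f$ is surrounded by the indicators of down-sets $\cD_1,\dots,\cD_\ell$, with $\ell\le2N$.

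Enumerate $\cS\setminus\cD_l$ as $U_{l,1},U_{l,2},\dots$. For $R>N+1$, take the probe rates $\mu_l=R^l$ and the gates
\[
(\lambda_{l,i},U_{l,i}),\qquad \lambda_{l,i}=R^l(1+i/R).
\]
All these rates are distinct. As $R\to\infty$, the factor $b_{\lambda_{k,i}}(\mu_l)^2$ tends to zero if $k=l$, and to one otherwise. A set $S$ contains none of the sets $U_{l,1},U_{l,2},\dots$ exactly when $S\in\cD_l$. Hence the product in Lemma \ref{gate} tends to $1_{\cD_l}(S)$.

Fix $R$ so large that these $\ell$ products surround $f$. By Lemma \ref{gate}, we can then fix $\epsilon$ so small that the modal energies of the probes surround $f$. The same is then true of the modal energies of the whole list. There are $\ell$ probes and at most $\ell N$ gates, and each gate has at most $m$ modes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the modes of Lemma \ref{surround}, ordered so that $\lambda_1<\dots<\lambda_r$, and put $n=r+m+2$. Then
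\[
n\le 2mN^2+2N+m+2\le2m(N+1)^2=2m4^m.
\]
Let $\pi:\R^n\to\R^{m+1}$ be the restriction to the coordinates $0,\dots,m$.

\emph{Step 1: a consensus matrix with the required rates.} We use a nested family of eigenvectors, of the kind used by Soules \cite{soules} to construct nonnegative matrices with a given spectrum. For $j=1,\dots,r+1$, let
\[
V_j=\{v\in\R^n:\ \one'v=0,\ v_i=0\text{ for }i<m+j\}.
\]
This space has dimension $r+1-j$. For $j\le r$, let $q_j$ be a unit vector in $V_j$ orthogonal to $V_{j+1}$. Then $\pi q_j=0$. The orthogonal projection onto $V_j$ is $\Pi_j=\sum_{i\ge j}q_iq_i'$, and each of its off-diagonal entries is $0$ or $-1/(r+2-j)$.

The space $V_1^\perp$ has dimension $m+2$ and contains the independent vectors $\one$ and $e_0$. It therefore has an orthonormal basis $h_0=\one/\sqrt n,\ h_1,\dots,h_{m+1}$ in which every vector has a nonzero entry in position $0$. Put $\nu_0=a$, and choose distinct $\nu_1,\dots,\nu_{m+1}$ in the interval $(a+1,\,a+1+1/n)$. For $K>(a+2)/\lambda_1$, define
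\[
M=\sum_{k=0}^{m+1}\nu_kh_kh_k'+\sum_{j=1}^rK\lambda_jq_jq_j'.
\]
Then $M\one=a\one$, and
\[
M-aI=(I-h_0h_0')+\sum_{k\ge1}(\nu_k-a-1)h_kh_k'+\sum_j(K\lambda_j-a-1)q_jq_j'.
\]
The first term has off-diagonal entries $-1/n$. The second has operator norm less than $1/n$. The third is a positive combination of the $\Pi_j$, because its coefficients are positive and increasing. So $-M$ is a consensus matrix with leak $a$.

\emph{Step 2: the choice of $K$.} On the horizon $T$, consider the list consisting of the fast modes $(K\lambda_j,\beta_j)$ and the slow modes $(\nu_k,\pi h_k)$. For $S\in\cS$, its Gramian at $\{0\}\cup S$ is invertible. Let $G_j(S)$ be the corresponding modal energy of the $j$'th fast mode.

Multiply the fast rows and the fast columns of this Gramian by $\sqrt K$, and let $K\to\infty$. The fast block converges to the infinite-horizon Gramian of the list in Lemma \ref{surround}. The slow block is fixed and invertible. The remaining entries are $O(K^{-1/2})$. Taking inverses gives $G_j(S)/K\to F_j(\{0\}\cup S)$. We may therefore fix $K$ so that $G_1,\dots,G_r$ surround $f$, say
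\[
f=\sum_j\xi_j^*G_j,\qquad \xi_j^*>0 .
\]

\emph{Step 3: a small rotation.} Extend $\beta_j$ to a vector $y_j\in\R^n$ by giving all the remaining coordinates a common value, chosen so that $\one'y_j=0$. Then $y_j$ is orthogonal to every $q_i$. For $\xi\in(0,\infty)^r$ and $\eta\in\R$, define
\[
X=\sum_j\xi_j^{-1/2}(y_jq_j'-q_jy_j'),\qquad Q=e^{\eta X},\qquad A=-QMQ'.
\]
The matrix $X$ is skew-symmetric and $X\one=0$. Hence $Q$ is orthogonal and fixes $\one$. By continuity of the entries, $A$ is a consensus matrix with leak $a$ for all $(\eta,\xi)$ near $(0,\xi^*)$.

The eigenvectors of $A$ are the $Qq_j$ and the $Qh_k$. Since $\pi q_j=0$ and $Xq_j=\xi_j^{-1/2}y_j$, we have
\[
\pi Qq_j=\eta\,\xi_j^{-1/2}\beta_j(\eta,\xi),\qquad\text{where}\quad
\beta_j(\eta,\xi)=\int_0^1\pi e^{s\eta X}y_j\,ds .
\]
Consider the list consisting of the modes $(K\lambda_j,\beta_j(\eta,\xi))$ and $(\nu_k,\pi Qh_k)$. Denote its fast and slow modal energies at $\{0\}\cup S$ by $G_j(S;\eta,\xi)$ and $\tilde G_k(S;\eta,\xi)$. At $\eta=0$ this is the list of Step 2, for every $\xi$. These modal energies are therefore smooth near $(0,\xi^*)$. By Eq.~(\ref{sum}) and the scaling rule for modal energies, for $\eta\neq0$,
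\begin{equation}\label{phi}
n\eta^2\,\Ea(A,I,T,\{0\}\cup S)=\sum_j\xi_jG_j(S;\eta,\xi)+\eta^2\sum_k\tilde G_k(S;\eta,\xi).
\end{equation}

The right-hand side defines a smooth map $\Phi$ from a neighborhood of $(0,\xi^*)$ to $\R^{\cS}$. The map $\xi\mapsto\Phi(0,\xi)=\sum_j\xi_jG_j$ has a surjective derivative and takes $\xi^*$ to $f$. By the implicit function theorem, for all sufficiently small $\eta$ there is $\xi(\eta)$, tending to $\xi^*$, with $\Phi(\eta,\xi(\eta))=f$. Eq.~(\ref{phi}) now gives the theorem with $c=1/(n\eta^2)$.
\end{proof}

\noindent{\bf Remark:} Exponential dimension is unavoidable. For symmetric $A$ of dimension $n$, the vector $\big(\Ea(\{0\}\cup S)/c\big)_{S\in\cS}$ is, where finite, a smooth function of $n(m+2)$ numbers: the rates and the vectors $\sqrt c\,\pi v_j$. If $n(m+2)<N$, its range has measure zero, whereas the admissible functions $f$ form an open subset of $\R^{\cS}$. So almost every $f$ requires $n\ge(2^m-1)/(m+2)$, and the optimal dimension in Theorem \ref{main} is $2^{\Theta(m)}$.

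\smallskip

\noindent{\bf Remark:} The common actuator $0$ cannot be dropped. The Cauchy--Schwarz inequality gives $1/\tr W^{-1}=\min\{\tr(Y'WY):\tr Y=1\}$. For disjoint sets of finite energy it follows that
\[
\frac1{\Ea(S\cup U)}\ge\frac1{\Ea(S)}+\frac1{\Ea(U)},
\]
which a nearly constant function violates. The next theorem shows that the value at $S=\emptyset$ cannot be prescribed in Theorem \ref{main} either, when $T=\infty$ and $m\ge2$.

\subsection{Motivation for the proof of Theorem \ref{main}}

A modal energy is the cost of moving one mode while returning all the others to zero. By Eq.~(\ref{scalar}), this is expensive for a single input when another mode has nearly the same rate. A gate is a way of switching such a competing mode on and off.

Input $0$ disturbs the head of a gate only by an amount of order $\epsilon$. If all the actuators in $U_\gamma$ are present, they cancel this disturbance cheaply by acting along $\one_{U_\gamma}$, a direction which the tails do not see. If one of them is missing, every available direction in the span of $e_1,\dots,e_m$ that moves the head also moves a tail. The rates of the head and the tails differ by only $O(\epsilon^2)$, so separating them would take an input of norm at least of order $1/\epsilon$. Input $0$ must then return the head to zero by itself.

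Placing gates near well-separated probes yields approximate indicators of arbitrary down-sets. Weakening the coupling of a mode to the actuators raises its weight in the trace, and so we can form positive combinations of these indicators. Separating fast and slow modes in order to reach the case $B=I$ is an idea from \cite{ols}. Here it is combined with a rotation small enough to preserve the signs of the entries of $A$.

\subsection{(Non)supermodularity for a given pair of sets}

We now fix two sets and ask whether Eq.~(\ref{smod}) holds for them in every system. From here on $T=\infty$, and the variables are numbered $1,\dots,n$.

\begin{theorem}\label{pairs}
Let $S,U\subset[n]$ be incomparable, and consider Eq.~(\ref{smod}) for the function $\Ea(A,I_n,\infty,\cdot)$.
\begin{enumerate}
\item It holds for every strictly stable symmetric $A$ if and only if $|S\cap U|\le1$ or $S\cup U=[n]$.
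\item It holds for every strictly stable $A$ if and only if $S\cap U=\emptyset$ or $S\cup U=[n]$.
\end{enumerate}
In each case, if the condition fails, then for every $\epsilon\in(0,1/3)$ there is a matrix of the stated class for which $\Ea(S\cap U)=1$ and
\begin{equation}\label{extreme}
\Ea(S)\ge1-\epsilon,\qquad \Ea(U)\ge1-\epsilon,\qquad \Ea(S\cup U)\le\epsilon .
\end{equation}
\end{theorem}

Incomparable sets satisfy $|S\cup U|\ge|S\cap U|+2$. So with direct actuation, average control energy is supermodular for all strictly stable symmetric systems with $n\le4$, and for all strictly stable systems with $n\le3$. The dimension five mentioned in \cite{ols} is thus optimal for symmetric systems. In dimensions five and four, respectively, Eq.~(\ref{extreme}) already gives two actuators that are almost useless separately and together remove almost all of the energy. No positive lower bound on the submodularity ratio holds uniformly in these dimensions.

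The main step is a multiplicative inequality for each mode, which holds for any input matrix $B$.

\begin{lemma}\label{product}
Consider a list of modes with positive rates. Suppose that $S\cap U=\{i\}$ and that $W(\{i\})$ is invertible. Then every modal energy $F$ satisfies
\[
F(S)\,F(U)\le F(\{i\})\,F(S\cup U).
\]
\end{lemma}

\begin{proof}
Let $(\mu,\alpha)$ be the mode in question, and let $(\lambda_j,\beta_j)$, $j=1,\dots,p$, be the others. By assumption the rates are distinct, and all the vectors have a nonzero $i$'th entry. Put $b=\prod_jb_{\lambda_j}$.

Let $V$ be a set of actuators containing $i$, and restrict all vectors to $V$. We recall the construction of a Blaschke--Potapov product \cite{potapov}. Starting from the identity matrix $\Theta^0$ of size $|V|$, put
\[
z_j=\Theta^{j-1}(\lambda_j)'\beta_j,\qquad
\Theta^j(s)=\Theta^{j-1}(s)\Big(I+(b_{\lambda_j}(s)-1)\frac{z_jz_j'}{z_j'z_j}\Big).
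\]
By induction $\det\Theta^{j-1}=\prod_{k<j}b_{\lambda_k}$. This does not vanish at $\lambda_j$, so $z_j\neq0$. For $\hat u=\Theta^{j-1}\hat h$, the condition $\beta_j'\hat u(\lambda_j)=0$ says that $z_j'\hat h$ is divisible by $b_{\lambda_j}$. Consequently $\Theta_V:=\Theta^p$ has the following properties.
\begin{itemize}
\item It is a real rational matrix, bounded on the closed right half-plane and unitary on the imaginary axis.
\item $\det\Theta_V=b$, and $\beta_j'\Theta_V(\lambda_j)=0$ for all $j$.
\item The inputs on $V$ with $\beta_j'\hat u(\lambda_j)=0$ for all $j$ are exactly those of the form $\hat u=\Theta_V\hat h$ with $h\in L^2$, and $\|u\|=\|h\|$.
\end{itemize}
Eq.~(\ref{modal}) now gives
\[
F(V)=\frac{2\mu}{w_V^2},\qquad\text{where}\quad w_V=\|\Theta_V(\mu)'\alpha\|_2>0 .
\]
In particular, $w_{\{i\}}=|\alpha_i\,b(\mu)|$.

Multiply $\Theta_V$ on the right by a constant orthogonal matrix so that $\alpha'\Theta_V(\mu)=(w_V,0,\dots,0)$. This preserves the properties above, except possibly the sign of the determinant. Let $Y_V$ be $\Theta_V$ without its first column, and let $D_V$ be the square matrix obtained from $Y_V(\mu)$ by deleting row $i$. (An empty determinant is one.) Replacing row $i$ of $\Theta_V(\mu)$ by $\alpha'\Theta_V(\mu)$ multiplies the determinant by $\alpha_i$. Expanding along that row yields
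\begin{equation}\label{minor}
w_V\,|\det D_V|=w_{\{i\}} .
\end{equation}

Let $\vartheta$ be the first column of $\Theta_{S\cup U}$. Pad $Y_S$ and $Y_U$ with zero rows, so that their rows are indexed by $S\cup U$, and form
\[
\Psi(s)=[\,\vartheta(s)\ \ Y_S(s)\ \ Y_U(s)\,].
\]
This matrix is square because $|S\cap U|=1$. Its columns are unit vectors on the imaginary axis, so $|\det\Psi|\le1$ there by Hadamard's inequality. Also $\beta_j'\Psi(\lambda_j)=0$, so $\det\Psi$ vanishes at every $\lambda_j$. Hence $(\det\Psi)/b$ is a bounded analytic function on the right half-plane, and the maximum principle gives
\[
|\det\Psi(\mu)|\le|b(\mu)|.
\]

Now replace row $i$ of $\Psi(\mu)$ by $\alpha'\Psi(\mu)=(w_{S\cup U},0,\dots,0)$ and expand along it. The remaining minor is block diagonal with blocks $D_S$ and $D_U$, up to the order of its rows. Therefore
\[
w_{S\cup U}\,|\det D_S|\,|\det D_U|=|\alpha_i\det\Psi(\mu)|\le w_{\{i\}} .
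\]
By Eq.~(\ref{minor}), this says that $w_{S\cup U}\,w_{\{i\}}\le w_Sw_U$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pairs}]
We first show that the conditions are sufficient. If $W(S\cap U)$ is singular, and in particular if $S\cap U=\emptyset$, there is nothing to prove. So assume that it is invertible.

Suppose that $A$ is symmetric and $S\cap U=\{i\}$. By Lemma \ref{product}, each modal energy satisfies
\[
F(\{i\})+F(S\cup U)-F(S)-F(U)\ \ge\ \frac{\big(F(\{i\})-F(S)\big)\big(F(\{i\})-F(U)\big)}{F(\{i\})}\ \ge\ 0 .
\]
Summing over the modes gives Eq.~(\ref{smod}).

Suppose next that $A$ is any strictly stable matrix and $S\cup U=[n]$. For $V\supset S\cap U$, multiply the Lyapunov equation $AW(V)+W(V)A'=-P_V$ by $W(V)^{-1}$ and take the trace. This gives the standard identity $\tr(W(V)^{-1}P_V)=-2\tr A$, so that
\[
n\,\Ea(V)=-2\tr A+\sum_{k\notin V}[W(V)^{-1}]_{kk}.
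\]
The sum is empty for $V=S\cup U$. The complement of $S\cap U$ is the disjoint union of the complements of $S$ and $U$, and $W(S\cap U)^{-1}$ dominates both $W(S)^{-1}$ and $W(U)^{-1}$. Eq.~(\ref{smod}) follows by comparing terms.

It remains to construct examples satisfying Eq.~(\ref{extreme}). These violate Eq.~(\ref{smod}), since $\epsilon<1/3$. Let $\kappa=0$ in case 1) and $\kappa=1$ in case 2). Choose
\[
i\in S\cap U,\qquad j_+\in S\setminus U,\qquad j_-\in U\setminus S,\qquad k\notin S\cup U.
\]
If $\kappa=0$, also choose a second element $i^*\in S\cap U$. For $R\ge2$, let
\[
A_0=\begin{pmatrix}-1/2&0\\-\kappa R&-1/2\end{pmatrix},\qquad
v(p,q)=\begin{pmatrix}p\\q+\kappa Rp\end{pmatrix}.
\]
Then $e^{A_0t}v(p,q)=e^{-t/2}\big(p,\ q+\kappa Rp(1-t)\big)'$. The functions $1$ and $1-t$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$. So the input column $v(p,q)$ has Gramian
\[
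\begin{pmatrix}p^2&pq\\pq&q^2+\kappa R^2p^2\end{pmatrix}.
\]

Define a $2\times n$ matrix $C$ as follows. Column $i$ is $v(1,0)$ and columns $j_\pm$ are $v(\pm R,R^4)$. If $\kappa=0$, column $i^*$ is $v(0,R)$. All other columns are zero for now. The Gramians $W_0$ of $(A_0,C)$ satisfy
\[
W_0(S\cap U)=\diag(1,R^2),\qquad W_0(S\cup U)=\diag(1+2R^2,\ 2R^8+2\kappa R^4+R^2),
\]
while $W_0(S)$ and $W_0(U)$ are the two matrices
\[
\begin{pmatrix}1+R^2&\pm R^5\\ \pm R^5&R^8+\kappa R^4+R^2\end{pmatrix}.
\]
These last two have trace $R^8+O(R^4)$ and determinant $R^8+(1+R^2)(\kappa R^4+R^2)$. Hence, as $R\to\infty$,
\begin{equation}\label{limits}
\tr W_0(V)^{-1}\to1\quad\text{for }V=S\cap U,\ S,\ U,\qquad\qquad \tr W_0(S\cup U)^{-1}\to0 .
\end{equation}

We pass to direct actuation by the embedding used in \cite{ols}. Let $\sigma_1\ge\sigma_2$ be the eigenvalues of $CC'$. Replace column $k$ of $C$ by $\sqrt{\sigma_1-\sigma_2}$ times a unit eigenvector for $\sigma_2$. Now $CC'=\sigma_1I_2$, and the four Gramians above are unchanged. Complete the two rows of $C/\sqrt{\sigma_1}$ to an $n\times n$ orthogonal matrix $Q$. Since $\sigma_1\ge R^8>\|v(1,0)\|_2^2$, the last $n-2$ entries of column $i$ of $Q$ are not all zero. After an orthogonal transformation of the last $n-2$ rows, we may assume that all of them are nonzero. For $K>0$, put
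\[
A=Q'\diag\big(KA_0,-1,-2,\dots,-(n-2)\big)Q .
\]
This matrix is strictly stable, and it is symmetric if $\kappa=0$.

In the coordinates $Qx$ the input matrix is $Q$, and the energy is unchanged. For each of the four sets $V$, multiply the first two rows and the first two columns of the Gramian by $\sqrt K$. The leading $2\times2$ block becomes $W_0(V)/\sigma_1$, and the off-diagonal blocks become $O(K^{-1/2})$. The remaining block is independent of $K$, and it is invertible because $i\in V$. It follows that
\[
\lim_{K\to\infty}\frac{n\,\Ea(V)}{K}=\sigma_1\tr W_0(V)^{-1}.
\]
By Eq.~(\ref{limits}), we obtain Eq.~(\ref{extreme}) by choosing first $R$ and then $K$ large, and finally using Eq.~(\ref{scale}) to normalize $\Ea(S\cap U)=1$.
\end{proof}

\noindent{\bf Remark:} For $m\ge2$, the condition $|S_0|=2$ in Corollary \ref{cor} is optimal, even among all symmetric matrices. The set $S_0$ cannot be empty, since $f(\emptyset)$ is finite. If $|S_0|=1$, then Theorem \ref{pairs} forces $f(\{1\})+f(\{2\})\le f(\emptyset)+f(\{1,2\})$. This fails for the positive, strictly decreasing function $f(S)=m^2+1-|S|^2$.

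\section{Conclusion}\label{sec:concl}

We have characterized the set functions that arise when actuators are added, at a given set of candidate variables, to a controllable system. They are exactly the positive, strictly decreasing functions, and all of them occur for undirected consensus networks with two initial actuators. Any substitute for supermodularity in this setting must therefore use further information about the system, as the spectral bounds of \cite{sk} do. We have also found all instances of the supermodular inequality that need no such information.

The networks in Theorem \ref{main} are dense and have widely separated time scales. We do not know which functions occur for trees, or for unweighted graphs of bounded degree. We also do not know whether Lemma \ref{product} remains true on a finite horizon.

\begin{thebibliography}{99}

\bibitem{scl} T. H. Summers, F. L. Cortesi, and J. Lygeros, ``On submodularity and controllability in complex dynamical networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 3, no. 1, pp. 91--101, 2016.

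\bibitem{trpj} V. Tzoumas, M. A. Rahimian, G. J. Pappas, and A. Jadbabaie, ``Minimal actuator placement with optimal control constraints,'' arXiv:1503.04693, 2015.

\bibitem{ols} A. Olshevsky, ``On (non)supermodularity of average control energy,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018; arXiv:1609.08706.

\bibitem{corr} T. H. Summers, F. L. Cortesi, and J. Lygeros, ``Corrections to `On submodularity and controllability in complex dynamical networks','' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.

\bibitem{sk} T. Summers and M. Kamgarpour, ``Performance guarantees for greedy maximization of non-submodular controllability metrics,'' arXiv:1712.04122, 2017.

\bibitem{guo} B. Guo, O. Karaca, T. Summers, and M. Kamgarpour, ``Actuator placement for optimizing network performance under controllability constraints,'' arXiv:1903.08120, 2019.

\bibitem{mus} S. Mussmann, ``The approximation ratio for the risk of myopic Bayesian active learning for linear regression,'' arXiv:2607.06642, 2026.

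\bibitem{fg} S. Friedland and S. Gaubert, ``Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications,'' \emph{Linear Algebra Appl.}, vol. 438, 2013.

\bibitem{mp} E. Mackin and S. Patterson, ``Submodular optimization for consensus networks with noise-corrupted leaders,'' arXiv:1712.08212, 2017.

\bibitem{cvc} T. M. Cover and J. M. Van Campenhout, ``On the possible orderings in the measurement selection problem,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 7, 1977.

\bibitem{vc} J. M. Van Campenhout, ``The arbitrary relation between probability of error and measurement subset,'' \emph{J. Amer. Statist. Assoc.}, vol. 75, 1980.

\bibitem{soules} G. W. Soules, ``Constructing symmetric nonnegative matrices,'' \emph{Linear Multilinear Algebra}, vol. 13, 1983.

\bibitem{potapov} V. P. Potapov, ``The multiplicative structure of $J$-contractive matrix functions,'' \emph{Amer. Math. Soc. Transl. (2)}, vol. 15, 1960.

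\end{thebibliography}

\end{document}
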